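# Closed Loop Identification and Logarithmic Regret Without Excitation for Stable Systems with Heavy Tailed Sensor Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study identification and quadratic control of an unknown, partially observed, stable LTI system when no excitation is injected. The process noise is Gaussian. The sensor noise has a known smooth density with regular tails that are exponential or heavier, such as a Student density or a Gaussian with an arbitrarily small fraction of logistic outliers. The system lies in a known compact set and satisfies a generic correlation condition. Under any bounded causal feedback whose input alone is persistently exciting, we show that a likelihood estimator recovers the impulse response and the disturbance covariance at rate $\mathcal O(1/\sqrt T)$. We deduce that greedy certainty equivalent control has regret $\mathcal O(\log T)$ against the optimal nonlinear controller, provided that each system in the set has a persistently exciting optimal input. With one input, this excludes only systems whose optimal input is zero. On an explicit family of second order systems, the minimax regret is $\Theta(\log T)$ under such noise and $\Omega(\sqrt T)$ under Gaussian sensor noise.**

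## I. Introduction

A linear time invariant (LTI) plant running under feedback produces data at no cost, but these data need not determine its model. When the input is a function of past outputs, a change in the plant can be offset by a change in the disturbance model. The usual remedy is to inject excitation, which degrades performance. This paper exhibits a broad setting in which the remedy is unnecessary.

Finite time guarantees for partially observed systems in open loop appear in [2], [3]. The closed loop guarantees in [4], [5] rely on an injected signal, and those in [6] assume that past inputs and outputs are jointly persistently exciting. Jones and Dahleh [1] proposed learning from outputs alone, with adaptive control in view, and left the limits of such learning open. Their analysis treats the regression residual as white, which fails in general when process noise passes through the dynamics. We therefore take up their question without using their results. It is classical that nonlinear or time varying feedback can make an experiment informative [7], and that non-Gaussian data carry information beyond the spectrum [8]. The latter fact was used in closed loop, with a non-Gaussian external input, in [9].

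In adaptive linear quadratic control, the optimal controller can itself destroy identifiability [10]. This leads to $\Omega(\sqrt T)$ regret with state feedback [11] and under partial observation [12], while $\tilde{\mathcal O}(\sqrt T)$ regret against linear controllers is attainable [13]. Logarithmic or polylogarithmic regret is known under joint excitation [6], with partly known dynamics [14], and with singular input penalties [15], [16]. The minimax rates on compact, affinely parameterized Gaussian families are classified in [17].

This paper shows that sensor outliers can remove the conflict between learning and control. We assume a stable plant from a known compact set, Gaussian process noise, a known heavy tailed sensor density, and a generic correlation condition (Assumptions II.1 and II.2). Theorem III.9 gives the rate $1/\sqrt T$ under any bounded feedback whose input alone is persistently exciting, as one would require in open loop. If the optimal inputs are persistently exciting, Theorem IV.5 gives $\mathcal O(\log T)$ regret for a deterministic controller that never explores. The matrices $A,B,C$ are all unknown and the input penalty is positive definite. The benchmark is the best of all causal controllers, which here is nonlinear. We know of no earlier logarithmic bound against this benchmark in the partially observed non-Gaussian setting.

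The difficulty is that a feedback may cancel everything a model predicts about the conditional mean of the output. However, the input only translates the predictive distribution and cannot change its shape. We prove that for a filter started from a Gaussian prior, these shapes determine the disturbance covariance, after which the translations determine the plant. We then show that a run of outliers returns the filter to such a prior, so that this experiment recurs at a positive rate. The discounting of outliers by Bayesian filters is well known [18], [19]. To our knowledge, its use as a substitute for exploration is new.

Section II fixes the model and the estimator. Section III proves the identification result. Section IV proves the upper and lower regret bounds, and Section V discusses limitations.

## II. Notation and Preliminaries

For $t\ge0$ consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

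with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and unknown $\theta=(A,B,C)$. A policy chooses $u_t$ as a Borel function of $y_0,\dots,y_t$. Sequences vanish at negative times, $*$ denotes convolution, and $\|\cdot\|_1$ is the $L^1$ norm.

**Assumption II.1.** *The initial state, the vectors $w_t$ and all entries of the vectors $v_t$ are independent. We have $w_t\sim N(0,I)$ and $x_0\sim N(0,\Pi)$, where $\Pi=A\Pi A^\top+I$. Each entry of $v_t$ has a known density $f=e^{-\psi}$, where $\psi\in C^2(\mathbb R)$, $\psi'$ is bounded, and $\psi''(v)\to0$ as $|v|\to\infty$.*

Any positive definite process covariance, known or not, becomes $I$ after a change of state coordinates. Admissible densities include the logistic density, every Student density, and mixtures of a Gaussian with any positive fraction of one of these. No moments are required.

Let $F(v)=\prod_i f(v^i)$, and let $\Lambda$ bound the gradient and Hessian of $\log F$. Then

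$$e^{-\Lambda|x|}F(v)\le F(v+x)\le e^{\Lambda|x|}F(v), \tag{2}$$

and the first two derivatives of $F$ are bounded by a multiple of $F$. In particular, $f$ is bounded and vanishes at infinity. Fix a sequence $R_\nu\to\infty$ along which $\psi'$ converges, say to $\lambda$. Since $\psi''\to0$, locally uniformly in $x$ we have

$$\psi'(R_\nu+x)\to\lambda,\qquad f(R_\nu-x)/f(R_\nu)\to e^{\lambda x}. \tag{3}$$

Let $\xi_t$ be the state obtained with zero input, and put $z_t=C\xi_t$ and $d_t=z_t+v_t$. Then $y=g*u+d$, where

$$g_k=CA^{k-1}B\quad(k\ge1),\qquad \gamma_k=\mathbb E z_{t+k}z_t^\top=CA^k\Pi C^\top\quad(k\ge0).$$

**Assumption II.2.** *The system belongs to a known compact set $\Theta$. For every member of $\Theta$, the matrix $A$ is Schur stable, the first column of $\gamma_0$ has no zero entry, and $(\gamma_1)_{11}\ne0$.*

The last two conditions hold generically. For one output they say only that $\gamma_1\neq0$. Minimality is not assumed, so $n$ is merely an upper bound on the order.

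We measure error by

$$D=D(\theta,\theta')=\sum_{k\ge1}\|g_k-g_k'\|+\sum_{k\ge0}\|\gamma_k-\gamma_k'\|,$$

which dominates the $\mathcal H_\infty$ distance between the plants. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Theta$, $f$ and the numbers $U,N,\kappa$ of Definition III.2.

Let $q_t^\theta$ be the conditional density of $y_t$ given $y_{<t}$. Bayes' formula defines it for every history, and it depends on the policy only through the recorded inputs. Let $\mathcal N_T$ be a maximal subset of $\Theta$ whose points are at least $T^{-1/2}$ apart in $D$. Our estimator is

$$\hat\theta_T\in\arg\max_{\theta'\in\mathcal N_T}\ \prod_{t<T}q_t^{\theta'}(y_t). \tag{4}$$

## III. Closed Loop Parameter Estimation

We first collect facts about systems of bounded order and about the nonlinear filter. We then show that feedback cannot conceal a difference between two systems, and convert this into an error bound.

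**Proposition III.1.** *For $\theta,\theta'\in\Theta$, let $a$ be the coefficient sequence of the polynomial $\det(I-\omega A)\det(I-\omega A')$, and let $b=a*(g-g')$. Then $b$ is supported on $\{1,\dots,2n\}$, and for some $\varrho<1$ depending only on $\Theta$,*

$$\|g_k-g_k'\|\lesssim\varrho^k\max_j\|b_j\|,\qquad \|\gamma_k-\gamma_k'\|\lesssim\varrho^k\max_{j<2n}\|\gamma_j-\gamma_j'\|.$$

*In particular, both are $\lesssim\varrho^kD$.*

*Proof.* By compactness, $\|A^k\|\lesssim\rho^k$ on $\Theta$ for some $\rho<1$. Cramer's rule gives the support of $b$, and shows that $a*(\gamma-\gamma')$ is supported on $\{0,\dots,2n-1\}$. The polynomial is a product of $2n$ factors $1-\mu\omega$ with $|\mu|\le\rho$. Its coefficients are therefore bounded, and those of its reciprocal are $\lesssim\varrho^k$ for any fixed $\varrho\in(\rho,1)$. Convolving with the reciprocal proves the claim. □

Below, $\varrho$ is enlarged when needed, and may then depend on $f$, but it stays below one.

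**Definition III.2.** *Let $\tilde u_t=[u_{t-1}^\top,\dots,u_{t-2n}^\top]^\top$, and fix $U,\kappa>0$ and $N\ge2n$. A policy whose inputs are bounded in norm by $U$ is exciting at time $t$ if, for every history $y_{<t}$,*

$$\mathbb E_\theta\big[\tilde u_{t+N}\tilde u_{t+N}^\top\mid y_{<t}\big]\succeq\kappa I.$$

*It is persistently exciting up to $T$ if it is exciting at no fewer than half of the times $t<T$.*

No outputs appear in $\tilde u_t$, and the input may be a deterministic function of the outputs. Throughout this section, inputs are bounded by $U$.

We use the following form of Harris' theorem.

**Theorem III.3.** *(Theorem 1.3 in [20].) Let $P$ be a Markov kernel and $V\ge0$. Suppose that $PV\le\rho V+K$ with $\rho<1$, and that $P(x,\cdot)\ge\alpha\pi$ on $\{V\le R\}$, where $\pi$ is a probability measure, $\alpha>0$ and $R>2K/(1-\rho)$. Then there are $\beta>0$ and $\bar\alpha<1$, depending only on $\rho,K,\alpha,R$, such that $P$ contracts the distance $\int(1+\beta V)\,d|\mu_1-\mu_2|$ between probability measures by the factor $\bar\alpha$.*

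To compare two systems, take their disturbances $z,z'$ independent and interpolate by $\sqrt{1-\tau}\,z+\sqrt\tau\,z'$, $\tau\in[0,1]$. This process has covariances $(1-\tau)\gamma_k+\tau\gamma_k'$. It is the output of a stable system with state matrix $\mathrm{diag}(A,A')$ and identity noise covariance, for which we reuse the symbols $A,C,\xi,z$.

A *tilt* is a family of $C^2$ functions $\ell_j:\mathbb R^p\to\mathbb R$, $0\le j<t$, with gradients and Hessians bounded by $\Lambda$. We set $\ell_j=0$ for $j\ge t$. A tilt defines a probability measure through

$$\langle\phi\rangle=\frac{\mathbb E[\phi\, e^{\ell}]}{\mathbb E[e^{\ell}]},\qquad \ell=\sum_{j<t}\ell_j(z_j),$$

and Cov will refer to this measure. The choice $\ell_j(z)=\log F(d_j-z)$ gives the posterior given $d_{<t}$.

**Lemma III.4.** *The following hold uniformly over systems, $\tau$ and tilts. Here $\phi$ is a function of $\xi_{\ge i}$, and $j\le i$.*

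*(a) For each fixed $r$, $\langle e^{r|\xi_j|}\rangle\lesssim1$.*

*(b) If $\chi$ is a function of $\xi_{\le j}$ with $|\chi|\le1$, then $|\mathrm{Cov}(\phi,\chi)|\lesssim\varrho^{i-j}\langle\phi^2\rangle^{1/2}$.*

*(c) If two tilts agree from time $j$ on, then $|\langle\phi\rangle-\langle\phi\rangle'|\lesssim\varrho^{i-j}(\langle\phi^2\rangle+\langle\phi^2\rangle')^{1/2}$.*

*Proof.* Put $W_j(x)=\log\mathbb E[\exp\sum_{k\ge j}\ell_k(z_k)\mid\xi_j=x]$. Changing $x$ to $x'$ translates $z_{j+k}$ by $CA^k(x'-x)$. Hence $W_j$ is Lipschitz, with a uniform constant $\Lambda_1$ bounding $\Lambda\sum_k\|CA^k\|$.

Under the tilt, $\xi$ is a Markov chain $\xi_{j+1}=A\xi_j+w$, where $w$ has conditional density proportional to $\exp(-|w|^2/2+W_{j+1}(A\xi_j+w))$. Up to constants, this density lies between $e^{-|w|^2/2-\Lambda_1|w|}$ and $e^{-|w|^2/2+\Lambda_1|w|}$. The law of $\xi_0$ is likewise $N(0,\Pi)$ weighted by $e^{W_0}$.

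The norm $V(x)=\sup_k\rho^{-k}|A^kx|$ satisfies $V(x)\asymp|x|$ and $V(Ax)\le\rho V(x)$. By Jensen's inequality, $\langle e^{rV(\xi_{j+1})}\rangle\lesssim\langle e^{rV(\xi_j)}\rangle^\rho$, which gives (a).

Every transition kernel satisfies Theorem III.3 with the same constants, taking $\pi$ uniform on the unit ball. Thus two laws of $\xi_j$ lead to laws of $\xi_i$ whose total variation distance is $\lesssim\bar\alpha^{i-j}$ times one plus their first moments. With (a) and the Markov property, this proves (b) and (c) with $\bar\alpha^{i-j}\sup|\phi|$ on the right. For general $\phi$, truncate at $\bar\alpha^{-(i-j)/2}$ times the stated $L^2$ norm and use $\langle|\phi|1_{|\phi|>M}\rangle\le\langle\phi^2\rangle/M$. □

In the next lemma, $i$ and $k$ run over the scalar coordinates of $z_0,z_1,\dots$. We write $\dot\Gamma_{ik}$ for the derivative in $\tau$ of their prior covariance, and set $h_i=\partial_i\ell$ and $h_{ik}=h_ih_k+\partial_i\partial_k\ell$.

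**Lemma III.5.** *Use the tilt $\ell_j(z_j-\tau s_j)$, $j<t$, where $|s_j|\lesssim D$. Let $\phi_\tau$ depend on $z_j$ for at most $N+1$ times $j\ge t$, and let $E=\exp(\Lambda\sum|z_j|)$, summed over those times. Suppose that $\phi_\tau$ and its first two derivatives in $z$ are continuous and $\lesssim E$ in size, and that $\partial_\tau\phi_\tau$ is continuous and $\lesssim DE$ in size. Then*

$$\begin{aligned}\frac{d}{d\tau}\langle\phi_\tau\rangle={}&\langle\partial_\tau\phi_\tau\rangle-\sum_ks_k\,\mathrm{Cov}(\phi_\tau,h_k)\\&+\frac12\sum_{i,k}\dot\Gamma_{ik}\Big(\langle\partial_i\partial_k\phi_\tau\rangle+2\langle h_k\,\partial_i\phi_\tau\rangle+\mathrm{Cov}(\phi_\tau,h_{ik})\Big),\end{aligned} \tag{5}$$

*and this derivative is $\lesssim D$ in absolute value. Moreover, for every history,*

$$q_t^\theta\asymp F,\qquad |q_t^{\theta}-q_t^{\theta'}|\lesssim DF,\qquad \int\frac{(q_t^\theta)^2}{q_t^{\theta'}}-1\lesssim D^2. \tag{6}$$

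*Proof.* The Gaussian interpolation identity

$$\frac{d}{d\tau}\mathbb E\Psi=\frac12\sum_{i,k}\dot\Gamma_{ik}\,\mathbb E\,\partial_i\partial_k\Psi \tag{7}$$

holds for $C^2$ functions with exponentially bounded derivatives, including when the covariance is singular. Apply it to $\phi_\tau e^\ell$ and $e^\ell$, and account for their explicit dependence on $\tau$. This gives (5).

By Proposition III.1, $|\dot\Gamma_{ik}|\lesssim D\varrho^{j'-j}$ if the two coordinates have times $j\le j'$. If $j'<t$, Lemma III.4 gives $|\mathrm{Cov}(\phi_\tau,h_{ik})|\lesssim\varrho^{t-j'}$, and otherwise $h_{ik}=0$. The same decay holds for $\mathrm{Cov}(\phi_\tau,h_k)$. Summing proves the bound on (5).

Now take $s=(g-g')*u$ and $\ell_j(z)=\log F(d_j-z)$. Since $d+s=y-g'*u$, the endpoints $\tau=0,1$ give the posteriors of the two systems. Put $g^\tau=(1-\tau)g+\tau g'$ and $\phi_\tau=F(y-(g^\tau*u)_t-z_t)/F(y)$. At the endpoints, $\langle\phi_\tau\rangle$ equals $q_t^\theta(y)/F(y)$ and $q_t^{\theta'}(y)/F(y)$.

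The first claim in (6) follows from (2), Lemma III.4(a) and Jensen's inequality. The second follows by integrating (5). The left side of the third equals $\int(q_t^\theta-q_t^{\theta'})^2/q_t^{\theta'}$. □

We will twice use an elementary consequence of the triangle inequality. For two joint densities,

$$\int P(e)\,\|P(\cdot\mid e)-P'(\cdot\mid e)\|_1\,de\le2\|P-P'\|_1. \tag{8}$$

For a positive semidefinite $K\times K$ matrix $\Gamma$, let $P_\Gamma(e)=\mathbb E\prod_if(e_i-z_i)$ with $z\sim N(0,\Gamma)$. Call a Borel map $\sigma:\mathbb R^K\to\mathbb R^K$ *predictable* if $\sigma_k$ depends only on $e_{<k}$. Then $e\mapsto e+\sigma(e)$ is a bijection that preserves Lebesgue measure. The central step is that no such map can imitate a change of covariance.

**Theorem III.6.** *Let $\mathcal G$ be a compact set of positive semidefinite $K\times K$ matrices. Suppose that for each $\Gamma\in\mathcal G$ and $k\ge2$ there is an $i<k$ with $\Gamma_{ik}\ne0$. Then for all $\Gamma,\Gamma'\in\mathcal G$ and all predictable $\sigma$ with $|\sigma|\le S$,*

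$$\|\Gamma-\Gamma'\|+\int|\sigma|P_\Gamma\ \lesssim\ \delta:=\int\big|P_\Gamma(e)-P_{\Gamma'}(e+\sigma(e))\big|\,de,$$

*where the constant depends only on $\mathcal G$, $S$ and $f$.*

*Proof.* By (2) and (7), $P_\Gamma\asymp\prod_if(e_i)$, and $\log P_\Gamma$ has bounded continuous first derivatives in $e$ and $\Gamma$ on the convex hull of $\mathcal G$.

We use induction on $K$. Write a point as $(e,x)$ with $e\in\mathbb R^{K-1}$, and let $\Gamma_-$ be the leading block of size $K-1$. Integrating out $x$ does not increase $\delta$. The induction hypothesis, which is vacuous for $K=1$, therefore gives

$$\|\Gamma_--\Gamma_-'\|+\int|\sigma_{<K}|P_\Gamma\lesssim\delta.$$

The conditional densities $P_\Gamma(\cdot\mid e)$ are $\asymp f$ and are Lipschitz in $(\Gamma,e)$ with values in $L^1$. Hence (8) yields

$$\int P_{\Gamma_-}(e)\,\big\|P_\Gamma(\cdot\mid e)-P_{\Gamma'}(\cdot+\sigma_K(e)\mid e)\big\|_1\,de\lesssim\delta. \tag{9}$$

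For $|s|\le S$, a shift by $s$ changes the mass that $P_\Gamma(\cdot\mid e)$ gives to $(-\infty,0]$ by $\gtrsim|s|$. Thus

$$|s|\lesssim\big\|P_\Gamma(\cdot\mid e)-P_{\Gamma'}(\cdot+s\mid e)\big\|_1+\|\Gamma-\Gamma'\|. \tag{10}$$

Let $r(e)$ be the minimum of the $L^1$ term in (10) over $|s|\le S$. By (9) and (10), it suffices to prove

$$\|\Gamma-\Gamma'\|\lesssim\|\Gamma_--\Gamma'_-\|+\int r(e)\prod_{i<K}f(e_i)\,de. \tag{11}$$

Suppose (11) fails. Then there are pairs $\Gamma_l,\Gamma_l'$ with $\varepsilon_l=\|\Gamma_l'-\Gamma_l\|>0$ for which the right side is $o(\varepsilon_l)$. After passing to a subsequence,

$$\Gamma_l\to\Gamma,\qquad\Gamma_l'\to\Gamma',\qquad(\Gamma_l'-\Gamma_l)/\varepsilon_l\to H,\qquad r_l(e)/\varepsilon_l\to0\ \text{ for almost every } e.$$

Here $\Gamma_-=\Gamma'_-$, $H\neq0$ and $H_-=0$.

*Case 1: $\Gamma\ne\Gamma'$.* By continuity, for every $e$ the two conditional laws of $z_K+v_K$ are translates of each other. The characteristic function of $v_K$ is nonzero near the origin, and the conditional characteristic functions of $z_K$ are entire. So the two conditional laws of $z_K$ are also translates.

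Let $P_-=P_{\Gamma_-}$, and let $c,c'\in\mathbb R^{K-1}$ be the last columns of $\Gamma,\Gamma'$ without their diagonal entries. An exponential weight shifts the mean of a Gaussian vector, so

$$\mathbb E[\exp(az_K)\mid e]=\exp(a^2\Gamma_{KK}/2)\,P_-(e-ac)/P_-(e).$$

Consequently, for every $e$, the function

$$\tfrac12a^2(\Gamma_{KK}-\Gamma'_{KK})+\log P_-(e-ac)-\log P_-(e-ac')$$

is linear in $a\in\mathbb R$. Since $\log P_-$ is Lipschitz, $\Gamma_{KK}=\Gamma'_{KK}$.

Differentiating twice in $a$ now gives $(\partial_c^2\log P_-)(e-ac)=(\partial_{c'}^2\log P_-)(e-ac')$. Taking $a=0$ shows that the two second derivatives are the same function. Taking $a=1$ shows that this function has period $w=c-c'$.

The bounded function $\chi=\log P_-(\cdot+w)-\log P_-$ is therefore affine, hence constant, along both $c$ and $c'$. It is then constant along $w$, so $P_-(e+jw)=P_-(e)\exp(j\chi(e))$ for all integers $j$. Since $P_-$ is positive and vanishes at infinity, $w=0$. Thus $\Gamma=\Gamma'$, a contradiction.

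*Case 2: $\Gamma=\Gamma'$.* Write $P=P_\Gamma$ and $\eta=(H_{1K},\dots,H_{K-1,K},H_{KK}/2)\neq0$. By (7), the derivative of $P_\Gamma$ in the direction $H$ is $\partial_K\partial_\eta P$, and that of its marginal in $e$ is zero.

For almost every $e$, (10) shows that the shifts attaining $r_l(e)$ are $\mathcal O(\varepsilon_l)$. Divided by $\varepsilon_l$, they converge along a subsequence to some $s(e)$. Fatou's lemma gives

$$\partial_K\big(\partial_\eta P+s(e)P\big)=0\quad\text{for all }x.$$

The bracket vanishes as $x\to\infty$, so $\partial_\eta\log P=-s(e)$. By continuity,

$$\partial_K\partial_\eta\log P=0\quad\text{on }\mathbb R^K. \tag{12}$$

This identity passes to every marginal $P_I$ with $K\in I$. To see this, write $e_K=x$. In terms of the posterior of $z$,

$$\partial_i\partial_j\log P=\mathrm{Cov}\big(\psi'(e_i-z_i),\psi'(e_j-z_j)\big)-1_{i=j}\langle\psi''(e_i-z_i)\rangle.$$

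Set $e_j=R_\nu$ for $j\notin I$, and use (3) and dominated convergence. Entries with an index outside $I$ tend to zero. The limiting weights $\exp(\lambda z_j)$ only shift the mean of $z$, so the other entries tend to those of the Hessian of a translate of $\log P_I$. Therefore

$$\sum_{i\in I}\eta_i\,\partial_i\partial_K\log P_I=0. \tag{13}$$

Taking $I=\{K\}$ gives $\eta_K=0$, since a density on $\mathbb R$ cannot have an affine logarithm.

Join $i\neq j$ by an edge when $\Gamma_{ij}\ne0$. By hypothesis this graph is connected. Let $I$ be a shortest path $i_0=K,i_1,\dots,i_M$ from $K$ to the support of $\eta$. Then (13) reads $P_I\,\partial_{i_M}\partial_KP_I=\partial_{i_M}P_I\,\partial_KP_I$. Integrating, and integrating by parts on the left, gives $\int\partial_{i_M}P_I\,\partial_KP_I=0$. By Plancherel's theorem, with coordinates in the order of the path,

$$\int\omega_0\,\omega_M\,\exp(-\omega^\top\Gamma_I\omega)\prod_{j=0}^M|\hat f(\omega_j)|^2\,d\omega=0,$$

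where $\hat f$ is the Fourier transform of $f$. The integral converges absolutely because $\nabla P_I\in L^2$.

A shortest path has no chords, so $\Gamma_I$ is tridiagonal. Since $|\hat f|$ is even, averaging the integrand over the signs of the coordinates gives

$$|\omega_0\omega_M|\prod_{j=0}^M\exp(-\Gamma_{i_ji_j}\omega_j^2)\,|\hat f(\omega_j)|^2\ \prod_{j=1}^M\sinh\big(-2\Gamma_{i_{j-1}i_j}|\omega_{j-1}\omega_j|\big).$$

This function has constant sign and is nonzero almost everywhere near the origin. Its integral cannot vanish, a contradiction. □

Theorem III.6 describes an experiment that starts from a Gaussian prior. We next show that outliers recreate this experiment within a single trajectory.

Given $y_{<t}$, let $Q^\theta$ be the conditional density of the window $y_t,\dots,y_{t+N}$. Let $\Gamma$ be the prior covariance of $z_t,\dots,z_{t+N}$, with coordinates ordered by time and then by sensor. For $L\le t$, define the ideal density

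$$\bar Q^\theta(y)=P_\Gamma\Big(\big(y_j-(g*u)_j-\mu_j\big)_{t\le j\le t+N}\Big),\qquad \mu_j=\lambda\sum_{i=t-L}^{t-1}\gamma_{j-i}\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. Inputs inside the window are the functions of $y$ prescribed by the policy.

**Lemma III.7.** *For every $\varepsilon>0$ there are $L$ and $R$, depending only on $\varepsilon,\Theta,f,U,N$, with the following property. If all entries of $y_{t-L},\dots,y_{t-1}$ lie in $[R,R+1]$, then for all $\theta,\theta'\in\Theta$,*

$$\big\|(Q^{\theta'}-Q^\theta)-(\bar Q^{\theta'}-\bar Q^\theta)\big\|_1\le\varepsilon D.$$

*Proof.* Fix a function $\chi$ of the window with $|\chi|\le1$, and put

$$\phi_\tau(z)=\int\chi(y)\prod_{j=t}^{t+N}F\big(y_j-(g^\tau*u)_j-z_j\big)\,dy.$$

The product is a probability density in $y$. Hence $\phi_\tau$ and its first two derivatives in $z$ are $\lesssim1$ in size, and $|\partial_\tau\phi_\tau|\lesssim D$.

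Let $\langle\cdot\rangle$ use the tilt $\log F(y_j-(g^\tau*u)_j-z_j)$, $j<t$. Let $\langle\cdot\rangle_0$ use the tilt $\lambda\mathbf 1^\top z_j$ on the run $t-L\le j<t$, and zero before it. At $\tau=0,1$, the quantities $\langle\phi_\tau\rangle$ and $\langle\phi_\tau\rangle_0$ are the integrals of $\chi$ against the true and ideal densities. It suffices to show that their derivatives (5) differ by at most $\varepsilon D$.

Take $R=R_\nu$. Below, $o(1)$ refers to $\nu\to\infty$ with $L$ fixed and is uniform in everything else. Implied constants do not depend on $L$ or $\nu$.

First, for any bounded function $\phi$ of $z_t,\dots,z_{t+N}$,

$$|\langle\phi\rangle-\langle\phi\rangle_0|\lesssim(\varrho^L+o(1))\sup|\phi|. \tag{14}$$

Indeed, deleting the tilt before the run costs $\mathcal O(\varrho^L)\sup|\phi|$ by Lemma III.4(c). The remaining weight, normalized to equal one at $z=0$, converges locally uniformly to the ideal weight by (3). It is dominated by $\exp(\Lambda\sum|z_j|)$, so it also converges in $L^1$ of the Gaussian prior.

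Second, consider the terms of (5) that contain a coordinate from before the run. They vanish for the ideal tilt. For the true tilt, the estimates in the proof of Lemma III.5 bound their sum by a multiple of $D\sum_{j>L}j\varrho^j\lesssim DL\varrho^L$.

Third, for coordinates in the run, (3), the decay of $\psi''$ and Lemma III.4(a) give

$$\langle|h_k-\lambda|\rangle=o(1),\qquad\langle|h_{ik}-\lambda^2|\rangle=o(1).$$

For the ideal tilt, $h_k=\lambda$ and $h_{ik}=\lambda^2$ exactly. So the remaining covariance terms total $o(1)D$ for the true tilt and vanish for the ideal one. By (14), all other terms together differ by $\lesssim(\varrho^L+o(1))D$.

The total difference is $\lesssim(L\varrho^L+o(1))D$. Choose $L$ large, and then $\nu$. □

Let $\mathcal L_T(\theta')=\prod_{t<T}q_t^{\theta'}(y_t)/q_t^\theta(y_t)$ be the likelihood ratio against the true system.

**Theorem III.8.** *Under Assumptions II.1 and II.2, suppose the policy is persistently exciting up to $T$. There is a constant $c_0>0$, depending only on $\Theta,f,U,N,\kappa$, such that for all $\theta'\in\Theta$,*

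$$\mathbb E_\theta\sqrt{\mathcal L_T(\theta')}\lesssim\exp\big(-c_0TD(\theta,\theta')^2\big).$$

*Proof.* Let the policy be exciting at $t$, and put $\delta=\|\bar Q^{\theta'}-\bar Q^\theta\|_1$. In the window, make the measure preserving change of variables $e=y-g*u-\mu$. The ideal densities become $P_\Gamma(e)$ and $P_{\Gamma'}(e+\sigma(e))$, where

$$\sigma=s+\mu-\mu',\qquad s=(g-g')*u.$$

This shift is predictable and is bounded independently of $L$.

By Assumption II.2, each coordinate after the first is correlated with an earlier one. Theorem III.6 and Proposition III.1 therefore give $\sum_k\|\gamma_k-\gamma_k'\|\lesssim\delta$, and so $|\mu-\mu'|\lesssim\delta$. Since $\bar Q^\theta\asymp\prod_jF(y_j)\asymp Q^\theta$, Theorem III.6 also gives

$$\mathbb E_\theta\big[|s_j|\mid y_{<t}\big]\lesssim\delta,\qquad t\le j\le t+N.$$

Take $a,b$ from Proposition III.1 and let $\mathbf b=[b_1,\dots,b_{2n}]$. Then $\mathbf b\tilde u_{t+N}=(a*s)_{t+N}$, and the right side involves only times in the window. Excitation and boundedness of the input give

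$$\kappa\|\mathbf b\|_F^2\le\mathbb E_\theta\big[|\mathbf b\tilde u_{t+N}|^2\mid y_{<t}\big]\lesssim\|\mathbf b\|_F\,\delta.$$

By Proposition III.1, $\delta\ge c_1D$, with $c_1>0$ independent of $L$ and of the history.

Apply Lemma III.7 with $\varepsilon=c_1/2$. After a run of outliers as in that lemma, $\|Q^{\theta'}-Q^\theta\|_1\ge c_1D/2$. By (6), such a run has probability $\gtrsim1$ given any earlier history. By (8), the two conditional densities of the whole block $y_{t-L},\dots,y_{t+N}$ are then $\gtrsim D$ apart in $L^1$.

Since $\int\sqrt{PP'}\le1-\|P-P'\|_1^2/8$, the factor contributed by this block to $\sqrt{\mathcal L_T}$ has conditional mean at most $1-c_2D^2$, for a constant $c_2>0$. The factor contributed by any single time has conditional mean at most one.

Some residue class modulo $L+N+1$ contains at least $T/(2(L+N+1))$ exciting times. Their blocks are disjoint, and all but at most two lie in $[0,T)$. Iterated conditioning and the boundedness of $D$ finish the proof. □

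The last step is the standard local entropy argument of Le Cam [21].

**Theorem III.9.** *Under Assumptions II.1 and II.2, suppose the policy is bounded and persistently exciting up to $T$, as in Definition III.2. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$D(\hat\theta_T,\theta)\lesssim\sqrt{\frac{\log(2/\delta)}{T}}.$$

*In particular, $\mathbb E_\theta D(\hat\theta_T,\theta)^2\lesssim1/T$.*

*Proof.* We first count the points of $\mathcal N_T$ within $jT^{-1/2}$ of $\theta$. By Proposition III.1, the coefficients beyond some index $k_0\lesssim\log(j+1)$ contribute at most $T^{-1/2}/4$ to the distance of such a point from $\theta$. Their truncations are thus $T^{-1/2}/2$ apart in a normed space of dimension $\lesssim k_0$. Comparing volumes, there are at most $\exp(\mathcal O(\log^2(j+1)))$ of them.

Choose $\theta_0\in\mathcal N_T$ with $D(\theta_0,\theta)\le T^{-1/2}$. By (6), $\mathbb E_\theta[1/\mathcal L_T(\theta_0)]\le(1+\mathcal O(1/T))^T\lesssim1$. Hence $\mathcal L_T(\hat\theta_T)\ge\mathcal L_T(\theta_0)\ge e^{-x}$, except with probability $\lesssim e^{-x}$.

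For an integer $r\ge1$, Markov's inequality, Theorem III.8 and a union bound give

$$\mathbb P\big(\sqrt T\,D(\hat\theta_T,\theta)\ge r\big)\lesssim e^{-x}+e^{x/2}\sum_{j\ge r}e^{\mathcal O(\log^2(j+2))-c_0j^2}.$$

With $x=c_0r^2/2$, the right side is $\lesssim e^{-c_0r^2/4}$. □

**Corollary III.9.1.** *Under Assumptions II.1 and II.2, Theorem III.9 applies to every bounded static feedback $u_t=\pi(y_t)$ for which $\pi(v_0)$ has nonsingular covariance. For SISO systems this includes the saturated feedback $u_t=\mathrm{sat}(Ky_t)$ with any $K\ne0$.*

Indeed, take $N=2n$. By (6), the conditional law of $2n$ consecutive outputs dominates a multiple of the product law with density $\prod_jF(y_j)$. Under that law the inputs are independent, with nonsingular covariance.

## IV. Adaptive Control Results

Define the cost and the regret by

$$J_T(u)=\mathbb E\sum_{t<T}\big(|Cx_t|^2+|u_t|^2\big),\qquad \mathcal R_T=J_T(u)-\inf_{u'}J_T(u').$$

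The infimum is over all causal policies that know $\theta$, including nonlinear, unbounded and randomized ones. Any positive definite input weight can be absorbed into $B$.

The optimal controller combines the linear quadratic regulator with the conditional mean of the state [22]. We write it as a function of $d$, in the spirit of the disturbance feedback form of [13].

Let $G$ be the transfer function of $g$, and take the standard spectral factorization $I+G^*G=\Delta^*\Delta$. Both $\Delta$ and its inverse are causal with summable coefficients, and we normalize $\Delta_0$ to be symmetric positive definite. Let $\alpha$ be the coefficient sequence of $\Delta^{-1}$, and let $\beta=g*\alpha$. Define

$$\zeta_t=\sum_{k\ge1}\beta_k^\top\,\mathbb E_\theta[z_{t+k}\mid d_{\le t}],\qquad u_t^\star=\Phi_t^\theta(d_0,\dots,d_t):=-(\alpha*\zeta)_t. \tag{15}$$

**Lemma IV.1.** *There are a constant $U$ and a decreasing sequence $\epsilon_j\to0$ such that, for all $\theta,\theta'\in\Theta$, all sequences $d$, and all $s$ with $\sup_j|s_j|\lesssim D$,*

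$$|\Phi_t^\theta(d)|\le U,\qquad|\Phi_t^{\theta'}(d+s)-\Phi_t^\theta(d)|\lesssim D, \tag{16}$$

$$|\Phi_{t+j}^\theta(d_0,\dots,d_{t+j})-\Phi_j^\theta(d_t,\dots,d_{t+j})|\le\epsilon_j. \tag{17}$$

*Proof.* Let $\mathcal T$ be the Toeplitz operator with symbol $I+G^*G$, acting on summable one sided sequences. It is the product of the Toeplitz operators of $\Delta^*$ and $\Delta$, so it is invertible. The sequence $X=\mathcal T^{-1}(I,0,0,\dots)$ equals $\alpha\alpha_0$, and hence $\alpha=XX_0^{-1/2}$.

On the compact set $\Theta$, both $\mathcal T^{-1}$ and $X_0^{-1}$ are continuous and therefore bounded. By the resolvent identity, $\alpha$ and $\beta$ are bounded in $\ell^1$ and Lipschitz with respect to $D$. By compactness, their tails are uniformly small.

Each conditional mean in (15) is bounded by Lemma III.4(a). By Lemma III.5, it changes by $\lesssim D$ when $(\theta,d)$ becomes $(\theta',d+s)$, uniformly in $t$ and $k$. This proves (16).

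By Lemma III.4(c), discarding $d_{<t}$ changes $\zeta_{t+j}$ by $\lesssim\varrho^j$. Stationarity of $z$ and the uniform tail bound on $\alpha$ then give (17). □

**Lemma IV.2.** *For any causal policy, possibly randomized, let $S_T=\sum_{t<T}\mathbb E|u_t-u_t^\star|^2$. Then*

$$\tfrac12S_T-\mathcal O(1)\le\mathcal R_T\lesssim S_T+1.$$

*The same holds if the sensor noise is Gaussian.*

*Proof.* In either case, $u^\star$ is bounded in $L^2$. Let stars on filters denote adjoints, so that $(\beta^*z)_t=\sum_k\beta_k^\top z_{t+k}$. Since $G=\beta\Delta$ and $\Delta u^\star=-\zeta$,

$$u^\star+G^*(z+Gu^\star)=\Delta^*(\beta^*z-\zeta).$$

At time $t$, the right side has conditional mean zero given $d_{\le t}$. Consequently the truncated expression

$$\nabla_t=\mathbb E\Big[u_t^\star+\sum_{1\le k<T-t}g_k^\top(z+g*u^\star)_{t+k}\ \Big|\ d_{\le t}\Big]$$

has $L^2$ norm $\lesssim\varrho^{T-t}$.

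Any causal input $u_t$ is a function of $d_{\le t}$ and independent randomization. Assume $S_T<\infty$, since otherwise the cost is infinite. Expanding with $\bar u=u-u^\star$ gives

$$J_T(u)-J_T(u^\star)=\sum_{t<T}\mathbb E\big[2\nabla_t^\top\bar u_t+|\bar u_t|^2+|(g*\bar u)_t|^2\big].$$

This is at least $S_T/2-\mathcal O(1)$ and at most $\mathcal O(S_T+1)$. The lower bound also shows that $J_T(u^\star)$ is within $\mathcal O(1)$ of the infimum. □

By (17) and stationarity of $d$, the matrices $\Sigma_t(\theta)=\mathbb E_\theta[\tilde u^\star_t\tilde u_t^{\star\top}]$ converge uniformly on $\Theta$ to a limit $\Sigma(\theta)$. Each is continuous in $\theta$ by (6) and (16), so the limit is continuous.

**Assumption IV.3.** *The optimal input is persistently exciting of order $2n$. That is, $\Sigma(\theta)\succ0$ for every $\theta\in\Theta$.*

**Proposition IV.4.** *If $m=1$, then $\Sigma(\theta)\succ0$ unless $u^\star\equiv0$.*

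*Proof.* Let $r_k=\lim_t\mathbb E u^\star_{t+k}u^\star_t$, which exists by (17). The input has mean zero. By (17), $u^\star_{t+k}$ is within $\epsilon_{\lfloor k/2\rfloor}$ of a bounded function of the disturbances from time $t+k/2$ on. Conditioning on $\xi$ and applying Lemma III.4(b) with the zero tilt gives $r_k\to0$.

If the Toeplitz matrix $\Sigma(\theta)$ is singular, the spectral measure of $(r_k)$ has finite support. Together with $r_k\to0$, this forces $r_0=0$. Since $\zeta=-\Delta u^\star$, we obtain $\mathbb E\zeta_t^2\to0$. By stationarity, $\mathbb E\zeta_t^2$ is nondecreasing, because later times condition on more data. Hence $\zeta\equiv0$ and $u^\star\equiv0$. □

The *greedy policy* works in epochs $2^i\le t<2^{i+1}$. In each epoch it takes $\hat\theta=\hat\theta_{2^i}$ from (4) and applies

$$u_t=\Phi_t^{\hat\theta}(\hat d_0,\dots,\hat d_t),\qquad\hat d=y-\hat g*u. \tag{18}$$

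At $t=0$ it uses an arbitrary member of $\Theta$. There is no probing signal, randomization or optimism.

**Theorem IV.5.** *Under Assumptions II.1, II.2 and IV.3, the greedy policy satisfies*

$$\sup_{\theta\in\Theta}\mathcal R_T\lesssim\log T\qquad(T\ge2),$$

*with a constant depending only on $\Theta$ and $f$.*

*Proof.* The inputs are bounded by $U$, by (16). We show that the policy is exciting whatever the accuracy of $\hat\theta$. By compactness, $\Sigma\succeq2\kappa_0I$ on $\Theta$ for some $\kappa_0>0$.

Suppose $[t,t+N)$ lies in one epoch, and fix $y_{<t}$. This fixes $\hat\theta$ and $\hat d_{<t}$, so $\tilde u_{t+N}$ is a function of $\hat d_t,\dots,\hat d_{t+N-1}$. Suppose for a moment that these residuals had the stationary disturbance law of $\hat\theta$. By (17), the second moment of $\tilde u_{t+N}$ would then be within $\mathcal O(\epsilon_{N-2n})$ of $\Sigma_N(\hat\theta)$, with a constant independent of $N$. Fix $N\ge 2n$ so large that this second moment is at least $\kappa_0I$.

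By (2) and (6), both that stationary density and the actual conditional density of the residuals are $\asymp\prod_jF(\hat d_j)$. The policy is therefore exciting at $t$, with a uniform $\kappa>0$.

At most $N$ times per epoch are excluded by this argument. So the policy is persistently exciting up to $T$ for all $T$ above a constant. Theorem III.9, together with boundedness of $D$ for small $i$, gives

$$\mathbb E D(\hat\theta_{2^i},\theta)^2\lesssim2^{-i}.$$

Finally, $\hat d-d=(g-\hat g)*u$ is bounded by $U\,D(\hat\theta,\theta)$. By (16), $|u_t-u_t^\star|\lesssim D(\hat\theta,\theta)$ on every sample path. Each epoch thus contributes $\mathcal O(1)$ to $S_T$, and Lemma IV.2 completes the proof. □

We close with a family on which this rate is optimal and Gaussian noise is strictly harder. For $0<\eta\le1/8$, let $\Theta_\eta$ consist of the systems

$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\b/C_2\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\end{bmatrix}$$

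with $b\in[1,2]$, $\gamma_0=C_1^2+2C_2^2\in[1,2]$ and $\gamma_1=C_1C_2\in[\eta,2\eta]$. All triples $(b,\gamma_0,\gamma_1)$ in this box occur, and $\gamma_k=0$ for $k\ge2$. Here

$$y_{t+1}=bu_t+d_{t+1},\qquad u_t^\star=-\frac{b}{1+b^2}\,\mathbb E[z_{t+1}\mid d_{\le t}].$$

Assumptions II.2 and IV.3 hold, the latter by Proposition IV.4. Note that $u_t^\star$ is uncorrelated with every bounded function of $d_{<t}$. Thus even nonlinear instruments built from $d_{<t}$ cannot identify $b$ under the optimal controller.

**Theorem IV.6.** *The following hold for every policy that does not know $\theta$, possibly randomized, and for all $T$ above a constant.*

*(a) If $f$ satisfies Assumption II.1 and $\eta$ is sufficiently small in terms of $f$, then $\sup_{\Theta_\eta}\mathcal R_T\gtrsim\log T$.*

*(b) If instead $v_t\sim N(0,1)$, then $\sup_{\Theta_\eta}\mathcal R_T\gtrsim\sqrt T$ for every $\eta\in(0,1/8]$.*

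*Proof.* (a) Fix $b=\gamma_0=1$ and let $\gamma_1=s$ vary. Then $d$ is observed exactly, and its law does not depend on the policy. Let $M_t(s)=\mathbb E_s[z_{t+1}\mid d_{\le t}]$. Gaussian integration by parts under the posterior gives, for functions $\chi$ of $z_{\le t}$,

$$M_t(s)=s\langle h_t\rangle,\qquad\mathrm{Cov}(z_{t+1},\chi)=s\big(\langle\partial_t\chi\rangle+\mathrm{Cov}(h_t,\chi)\big).$$

The constants of Lemma III.4 involve only $f$ and bounds on $A$ and $C$, so they are uniform for $0\le s\le1/4$. By (5) and that lemma,

$$M_t'(s)=\langle h_t\rangle+\sum_{j=1}^t\mathrm{Cov}(z_{t+1},h_jh_{j-1})=M_t(s)/s+\mathcal O(s).$$

Hence $M_t(s)/s$ has a bounded derivative. Its limit at $s=0$ is $\varphi(d_t)$, where $-\varphi$ is the logarithmic derivative of the density $f*N(0,1)$ of $d_t$. It follows that $M_t'(s)=\varphi(d_t)+\mathcal O(s)$.

Since $\varphi\not\equiv0$, for small $\eta$ there is an event $\mathcal E_t$, of fixed probability $2\pi_0>0$, on which $|M_t(s')-M_t(s)|\gtrsim|s'-s|$ for all $s,s'\in[\eta,2\eta]$.

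Take $s\in[\eta,3\eta/2]$ and $s'=s+\delta/\sqrt{t+1}$, with $\delta\le\eta/2$ a small constant. By (6), the two laws of $d_{\le t}$ are within $\pi_0$ in total variation. Their minimum gives $\mathcal E_t$ mass at least $\pi_0$, and so

$$\mathbb E_s|u_t+M_t(s)/2|^2+\mathbb E_{s'}|u_t+M_t(s')/2|^2\gtrsim\frac1{t+1}.$$

Integrating over $s$ and summing over $t$ shows that the average of $S_T$ over $[\eta,2\eta]$ is $\gtrsim\log T$. Now apply Lemma IV.2.

(b) As in [11], [12], we perturb the system in a direction that the optimal controller cannot see. Take an interior point of the parameter box and write $d_t=e_t+ae_{t-1}$, where $0<a<1$ and the $e_t$, $t\ge-1$, are independent $N(0,\sigma^2)$. Put $k=ab/(1+b^2)$. Since $e_t$ is a function of $d_{\le t}$ plus $(-a)^{t+1}e_{-1}$, we have $\sum_t\mathbb E(u_t^\star+ke_t)^2\lesssim1$.

Let $\varepsilon=T^{-1/4}$, and define a second system by $b'=b+\varepsilon$, $a'=a+\varepsilon k$ and the same $\sigma$. For large $T$ it lies in $\Theta_\eta$. Its gain $k'=a'b'/(1+b'^2)$ satisfies

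$$k'-k=\frac{a\varepsilon}{(1+b^2)^2}+\mathcal O(\varepsilon^2).$$

Adjoin $e_{-1}$ to the data, and set $e'_{-1}=e_{-1}$. The innovations of the two systems are the following functions of the data:

$$e_t=y_t-bu_{t-1}-ae_{t-1},\qquad e_t'=y_t-b'u_{t-1}-a'e'_{t-1}.$$

Let $Z=\sum_{0\le t<T}(u_t+ke_t)^2$ and $Z'=\sum_{0\le t<T}(u_t+k'e'_t)^2$. Subtracting the recursions gives

$$e_t-e_t'=\varepsilon(u_{t-1}+ke_{t-1})-a'(e_{t-1}-e'_{t-1}),$$

so $\sum_{t<T}(e_t-e_t')^2\lesssim\varepsilon^2(Z+e_{-1}^2)$. The chain rule for relative entropy and the triangle inequality then yield

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\lesssim\varepsilon^2(\mathbb EZ+1),\qquad \varepsilon^2\sum_{0\le t<T}e_t^2\lesssim Z+Z'+e_{-1}^2. \tag{19}$$

Suppose that $\mathbb EZ$ and $\mathbb E'Z'$ are both at most $\delta\sqrt T$. For small $\delta$ and large $T$, Pinsker's inequality puts the two laws within $1/10$ in total variation. By Markov's inequality and the law of large numbers, with $\mathbb P$ probability at least $1/2$ we have

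$$Z,Z'\le10\delta\sqrt T,\qquad e_{-1}^2\le10\sigma^2,\qquad\sum_{0\le t<T}e_t^2\ge\sigma^2T/2.$$

For a sufficiently small constant $\delta$ and large $T$, this contradicts (19). Lemma IV.2 completes the proof. □

## V. Conclusion

We studied stable systems with Gaussian process noise and a known heavy tailed sensor density. Under our compactness and correlation assumptions, bounded feedback does not obstruct identification at the parametric rate, as long as the input itself is persistently exciting. When the optimal inputs have that property, certainty equivalence attains logarithmic regret against the optimal nonlinear controller without exploring. On the family of Theorem IV.6, any fixed positive fraction of logistic outliers lowers the minimax regret from $\Omega(\sqrt T)$ to $\mathcal O(\log T)$.

The constants come from compactness and from the probability of a run of outliers, and they may be very large. The policy uses exact nonlinear filtering and a search over a net, and we make no claim of computational efficiency. Our proofs do not cover unstable plants, unknown sensor densities, or identification under unbounded feedback. It remains open whether every smooth non-Gaussian sensor law permits logarithmic regret.
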